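# A Relaxed Inertial Method with an Optimal Order of Linear Operator Applications for Pseudomonotone Split Variational Inequalities with Multiple Output Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a split variational inequality with multiple output sets, several variational inequalities are linked by bounded linear operators. We determine how many applications of these operators and their adjoints a deterministic method needs in arbitrary dimension, when it is allowed a finite budget of exact evaluations of the cost operators. Suppose that the links must hold to accuracy $\delta$ and the inequalities to accuracy $\varepsilon$. For cost operators that are pseudomonotone and uniformly continuous on the whole space, we give a relaxed inertial method that needs $O(1/\delta)$ applications, independently of $\varepsilon$ and of the modulus of continuity. This order is optimal. The method also converges strongly to the minimum-norm solution when the cost operators are pseudomonotone and merely continuous. We then prove that the acceleration is impossible under weaker monotonicity assumptions. For Lipschitz operators with a common Minty solution, the optimal order is $1/\delta^2$ whenever $\varepsilon\le\delta$. It remains $1/\delta^2$ for quasimonotone operators of this kind when $\varepsilon$ is exponentially small in $1/\delta^2$. The number of cost operator evaluations of our method is polynomial for Hölder operators, but is not claimed to be optimal.

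**Keywords:** split inverse problems; pseudomonotone operators; quasimonotone operators; non-Lipschitz operators; inertial technique; lower complexity bounds

**MSC:** 65K15; 47J25; 90C33; 90C60

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The variational inequality problem asks for $p\in C$ with

$$\langle Ap,y-p\rangle\ge0\qquad\forall y\in C.\tag{1}$$

We write $VI(C,A)$ for its solution set.

Split problems couple such conditions across different spaces. Censor and Elfving [2] introduced the split feasibility problem, and Byrne [3] gave the CQ method for it. Censor, Gibali and Reich [4] replaced the two feasibility conditions by variational inequalities, and Reich, Tuyen and Ha [5] allowed several output sets.

Alakoya and Mewomo [1] combined these extensions. Let $C_i\subset H_i$ be nonempty closed convex sets, $A_i:H_i\to H_i$ cost operators, and $T_i:H\to H_i$ bounded linear operators, for $i=0,\dots,N$, with $H_0=H$ and $T_0=I$. The *split variational inequality problem with multiple output sets* (SVIPMOS) is to find

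$$x^*\in\Omega:=\{x\in H:\ T_ix\in VI(C_i,A_i),\ i=0,\dots,N\}.\tag{2}$$

They proposed a Tseng-type method for pseudomonotone, uniformly continuous cost operators satisfying a weak lower semicontinuity condition. They included inertia and relaxation in order to speed it up, but gave no rate.

This paper asks whether such a problem can really be accelerated. We count *sweeps*, a sweep being one application of each $T_i$ and each $T_i^*$. An iteration of the methods in [1,3] uses one sweep. Sweeps are the expensive step when $T_i$ is a large imaging or dose operator [6]. They are the communication rounds when the outputs belong to different agents.

The known estimates suggest two possible answers. If the projections onto the solution sets were available, accelerated dual methods [7] would give a link error of order $1/n$ after $n$ sweeps. For convex and monotone problems, sliding methods [8,9] similarly reduce the use of an expensive operation by means of inner iterations. On the other hand, the basic estimate for Lipschitz operators under generalized monotonicity is of order $n^{-1/2}$ (Dang and Lan [10]). The same order appears for strongly convergent half-space methods [11]. To our knowledge, no better order was known for problem (2) with pseudomonotone operators.

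The difficulty is that accelerated methods return averages. For a pseudomonotone operator, an average of points with tiny residual can have a large residual. For example, let $A(t)=(\eta+\sin^2\pi t)\tanh t$ on $\mathbb R$, with $\eta>0$. This operator is pseudomonotone and is at most $\eta$ at $t=1$ and $t=2$, but it exceeds $0.9$ at $t=3/2$.

We show that the answer depends on the type of monotonicity. Let $\delta$ be the tolerance for the links and $\varepsilon$ the tolerance for the inequalities. Let $L$ bound the norm of $(T_0,\dots,T_N)$, let $D$ bound the norm of a common Minty solution (see Section 2), and put $K=D/\delta$.

| Cost operators | Sufficient sweeps | Necessary sweeps |
|---|---|---|
| pseudomonotone | $\lceil 4LD/\delta\rceil$ | $K/12-1$, if $\varepsilon\le\delta$ |
| quasimonotone, with a common Minty solution | $\lceil 4L^2D^2/\delta^2\rceil$ | $K^2/64-1$, if $\varepsilon\le2^{-K^2}D$ |
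| any, with a common Minty solution | $\lceil 4L^2D^2/\delta^2\rceil$ | $K^2/50-1$, if $\varepsilon\le\delta$ |

The upper bounds hold for every $\varepsilon>0$ and every modulus of uniform continuity. The lower bounds concern deterministic methods in high dimension, with an arbitrary finite budget of evaluations. They already hold for one output set, $L=\sqrt2$, and $1$-Lipschitz operators. The main features are the following.

- Measured in sweeps, the pseudomonotone SVIPMOS has the same complexity as a consistent linear equation, even for non-Lipschitz cost operators.
- The accelerated method converges strongly to the minimum-norm solution for continuous pseudomonotone operators. It needs neither uniform continuity nor condition (12) of [1].
- The usual convergence proofs obtain their descent estimates from the Minty inequality alone. The third row shows that no such argument can yield acceleration.
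- The extension to quasimonotone operators, proposed as future work in [1], cannot keep the accelerated bound.

Several ingredients come from earlier work. Our outer recursion is an accelerated dual proximal gradient scheme [7,12]. Replacing a projection by a point that only satisfies the projection inequality is familiar from online learning [13]. Our inner procedure uses Haugazeau's half-space update [14], normalized steps as in quasiconvex minimization [15], and an inner loop that produces a separating hyperplane, as in [16]. The lower bounds use the resisting oracle technique [17] and alternating chains as in [18]. The lower bound in the first row is essentially known [18,19], and we include its short proof. The new points are the combination that yields acceleration without monotonicity (Lemmas 3–5) and the two quadratic lower bounds.

Section 2 fixes the notation and the model of computation. Section 3 presents the method, and Section 4 analyzes it. Section 5 proves the lower bounds. Section 6 gives two applications, and Section 7 concludes.

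## 2. Preliminaries

**Definition 1.** An operator $A:H\to H$ is called

1. *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$;
2. *pseudomonotone* if, for all $x,y\in H$, $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
3. *quasimonotone* if, for all $x,y\in H$, $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$.

A positive scalar function times a monotone operator is pseudomonotone. A nonnegative scalar function times a monotone operator is quasimonotone.

The set of *Minty solutions* is the closed convex set

$$\mathcal M(C,A):=\{p\in C:\ \langle Ay,y-p\rangle\ge0\ \ \forall y\in C\}.$$

The set of *common Minty solutions* of (2) is $\Omega_M:=\{x: T_ix\in\mathcal M(C_i,A_i),\ i=0,\dots,N\}$.

**Lemma 1** ([20])**.** *If $A$ is continuous, then $\mathcal M(C,A)\subset VI(C,A)$. If $A$ is also pseudomonotone, the two sets are equal.*

The metric projection $P_C$ is nonexpansive, and $\langle u-P_Cu,p-P_Cu\rangle\le0$ for all $p\in C$. We give $H_0\times\dots\times H_N$ the product Hilbert norm and put $Tx:=(T_0x,\dots,T_Nx)$.

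**Definition 2.** A pair $(x,y)$ with $y=(y_0,\dots,y_N)\in C_0\times\dots\times C_N$ is a *$(\delta,\varepsilon)$-solution* of (2) if

$$\|Tx-y\|\le\delta\qquad\text{and}\qquad\|y_i-P_{C_i}(y_i-A_iy_i)\|\le\varepsilon\quad(i=0,\dots,N).$$

**Lemma 2.** *Let $y\in C$ and $\|y-P_C(y-Ay)\|>\varepsilon\ge\sigma>0$. Then there is $y^\sigma\in C$ with $\|y^\sigma-y\|=\sigma$ and $\langle Ay,y-y^\sigma\rangle>\sigma\varepsilon$.*

**Proof.** Put $\Delta=y-P_C(y-Ay)$. The projection inequality gives $\langle Ay,\Delta\rangle\ge\|\Delta\|^2$. Take $y^\sigma=y-\sigma\Delta/\|\Delta\|$, which lies in $C$ by convexity. □

**Definition 3.** Fix $N$, numbers $L\ge1$ and $D,b>0$, and a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\to0$. A problem (2) is *admissible* if $\|T\|\le L$, the set $\Omega_M$ contains a point of norm at most $D$, and

$$\|A_i0\|\le b,\qquad\|A_iy-A_iy'\|\le\omega(\|y-y'\|)\quad\text{for all }i,y,y'.$$

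A class of admissible problems is *solvable in $n$ sweeps* to accuracy $(\delta,\varepsilon)$ if there are a number $E<\infty$ and a deterministic method with the following property. On every problem of the class, in any dimension, the method returns a $(\delta,\varepsilon)$-solution after at most $n$ products with each $T_i$, at most $n$ products with each $T_i^*$, and at most $E$ evaluations of the cost operators.

The method knows the parameters, the spaces and the sets $C_i$. It learns about $T_i$ and $A_i$ only through these queries. Its queries and its output may be arbitrary functions of the previous answers.

## 3. Main Results

We present the method under the following conditions.

**Assumption A.**

(A1) Each $A_i:H_i\to H_i$ is continuous and pseudomonotone.

(A2) $\Omega\ne\emptyset$ and $L\ge\|T\|$.

By Lemma 1, $\Omega=\Omega_M$ is then closed and convex, so it has a unique element of minimum norm.

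The first procedure works in a single space and uses no linear operator. Put $g(y):=Ay/\|Ay\|$ if $Ay\ne0$, and $g(y):=0$ otherwise.

---

**Procedure 1.** $\operatorname{Cut}_{C,A}(u;r,m)$, for a point $u$, a radius $r>0$ and an integer $m\ge1$.

**Step 0.** Set $z=u$ and $h=r/\sqrt{2m}$.

**Step 1.** Compute $q_0=P_Cz$ and $q_{j+1}=P_C(q_j-h\,g(q_j))$ for $j=0,\dots,m-1$.

**Step 2.** If $\|q_j-z\|\le r$ for all $j=0,\dots,m$, return $z$.

**Step 3.** Otherwise let $q$ be the first $q_j$ with $\|q-z\|>r$. Replace $z$ by the projection of $u$ onto

$$\{p:\langle u-z,p-z\rangle\le0\}\ \cap\ \{p:\langle z-q,p-z\rangle\le-\tfrac14\|z-q\|^2\},\tag{3}$$

and go to Step 1.

---

The projection onto two half-spaces has a closed form [14,21]. For the outer method, put

$$a_n=\frac n{2L^2},\qquad\Gamma_n=\sum_{k=1}^na_k=\frac{n(n+1)}{4L^2},\qquad\theta_n=\frac{a_n}{\Gamma_n}=\frac2{n+1}.$$

---

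**Algorithm 1.** A relaxed inertial method for the SVIPMOS (2).

**Step 0.** Choose radii $r_n>0$ and integers $m_n\ge1$. Set $x_0=s_0=\bar s_0=0$, $w_0=y_0=0$ and $n=1$.

**Step 1.** Compute $v_n=(1-\theta_n)\bar s_{n-1}+\theta_ns_{n-1}$.

**Step 2.** For $i=0,\dots,N$, compute

$$u_{n,i}=T_iv_n+\frac{w_{n-1,i}}{a_n},\qquad z_{n,i}=\operatorname{Cut}_{C_i,A_i}(u_{n,i};r_n,m_n),\qquad w_{n,i}=a_n(u_{n,i}-z_{n,i}).$$

**Step 3.** Compute $s_n=-\sum_{i=0}^NT_i^*w_{n,i}$ and $\bar s_n=(1-\theta_n)\bar s_{n-1}+\theta_ns_n$.

**Step 4.** Compute

$$x_n=(1-\theta_n)x_{n-1}+\theta_nv_n,\qquad y_{n,i}=(1-\theta_n)y_{n-1,i}+\theta_nP_{C_i}z_{n,i}.$$

Increase $n$ by one and go to Step 1.

---

We write $u_n,z_n,w_n,y_n$ for the corresponding vectors in the product space.

**Remark 1.** Each iteration uses one sweep. For $n\ge2$, Step 1 is the inertial step $v_n=\bar s_{n-1}+\frac{n-2}{n+1}(\bar s_{n-1}-\bar s_{n-2})$. Step 4 is a relaxation.

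**Remark 2.** The step length $h$ is prescribed. We therefore need no lower bound for a self-adaptive step size, such as the one asserted in [1, Lemma 5].

## 4. Convergence Analysis

The first lemma uses no monotonicity.

**Lemma 3.** *Suppose $\mathcal M:=\mathcal M(C,A)\ne\emptyset$. Procedure 1 stops after at most $m\,(1+16\operatorname{dist}(u,\mathcal M)^2/r^2)$ evaluations of $A$. Its output $z$ has the following properties.*

*(a) For every $p\in\mathcal M$, $\langle u-z,p-z\rangle\le0$. In particular, $\|z-p\|\le\|u-p\|$.*

*(b) $\|z-P_Cz\|\le r$.*

*(c) For every $y\in C$ and $t\ge\|z-y\|$, there is $q\in C$ with*

$$\|q-z\|\le r\qquad\text{and}\qquad\langle g(q),q-y\rangle<\frac{2(t+r)}{\sqrt m}.$$

**Proof.** For every $y\in C$, nonexpansiveness of $P_C$ gives $\|q_0-y\|\le\|z-y\|$ and

$$\|q_{j+1}-y\|^2\le\|q_j-y\|^2-2h\langle g(q_j),q_j-y\rangle+h^2.\tag{4}$$

We show by induction that every value taken by $z$ satisfies (a). This is clear for $z=u$. Suppose that it holds for $z$ and that Step 3 is executed. Let $p\in\mathcal M$. Since $q_j\in C$, we have $\langle g(q_j),q_j-p\rangle\ge0$. Summing (4) and using $mh^2=r^2/2$ gives

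$$\|q-p\|^2\le\|z-p\|^2+r^2/2.$$

Expanding the left side, and using $\|z-q\|>r$, we obtain

$$2\langle z-q,p-z\rangle\le r^2/2-\|z-q\|^2\le-\tfrac12\|z-q\|^2.$$

Thus the set (3) contains $\mathcal M$. The projection $z'$ of $u$ onto it therefore exists and satisfies (a).

Membership of $z'$ in the second half-space gives $\|z'-z\|\ge\|z-q\|/4>r/4$. Membership in the first then gives

$$\|z'-u\|^2\ge\|z-u\|^2+\|z'-z\|^2>\|z-u\|^2+r^2/16.$$

By (a), $\|z'-u\|\le\operatorname{dist}(u,\mathcal M)$. Hence Step 3 is executed at most $16\operatorname{dist}(u,\mathcal M)^2/r^2$ times, which proves the bound on evaluations.

Property (b) is the stopping test for $j=0$. For (c), consider the last pass through Step 1. Since $\|q_m-z\|\le r$, we have $\|q_m-y\|^2\ge\|z-y\|^2-2rt$. Summing (4) gives

$$2h\sum_{j=0}^{m-1}\langle g(q_j),q_j-y\rangle\le2rt+r^2/2.$$

Since $2hm=r\sqrt{2m}$, some term of the sum is at most $(2t+r/2)/\sqrt{2m}$. This is less than $2(t+r)/\sqrt m$. □

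The next lemma is where pseudomonotonicity is used. It turns the local stopping test into inequalities that are affine in $P_Cz$, and so survive averaging.

**Lemma 4.** *Let $A$ be pseudomonotone with $\mathcal M(C,A)\neq\emptyset$, and let $z$ be the output of Procedure 1. Let $y\in C$, $t\ge\|z-y\|$ and $\rho\ge2(t+r)/\sqrt m$. Then*

$$\langle Ay,P_Cz-y\rangle\le(r+\rho)\|Ay\|+(t+r+\rho)\sup_{\|y'-y\|\le\rho}\|Ay'-Ay\|.\tag{5}$$

**Proof.** Take $q$ from Lemma 3(c), and put $y'=y+\rho\,g(q)$. If $Aq\ne0$, then

$$\langle g(q),y'-q\rangle=\rho-\langle g(q),q-y\rangle>0.$$

So $\langle Aq,y'-q\rangle\ge0$, whether or not $Aq=0$. Pseudomonotonicity gives $\langle Ay',q-y'\rangle\le0$. Now write

$$\langle Ay,P_Cz-y\rangle=\langle Ay,P_Cz-q\rangle+\langle Ay,y'-y\rangle+\langle Ay-Ay',q-y'\rangle+\langle Ay',q-y'\rangle.$$

Since $q\in C$, we have $\|P_Cz-q\|\le\|z-q\|\le r$. Also $\|y'-y\|\le\rho$ and $\|q-y'\|\le t+r+\rho$. These bounds give (5). □

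We turn to the outer iteration. The point $z_n$ is not a projection onto any fixed set. The following estimate needs only Lemma 3(a), applied at the solution.

**Lemma 5.** *Under Assumption A, for every $x^*\in\Omega$ and $n\ge1$,*

$$\|w_n\|^2+\Gamma_n\|\bar s_n-x^*\|^2+\sum_{k=1}^na_k\|v_k\|^2\le\Gamma_n\|x^*\|^2.\tag{6}$$

**Proof.** By Step 2,

$$w_n-w_{n-1}=a_n(Tv_n-z_n).\tag{7}$$

By Lemma 3(a), $\langle w_n,Tx^*-z_n\rangle\le0$. Therefore

$$\begin{aligned}\|w_n\|^2-\|w_{n-1}\|^2+\|w_n-w_{n-1}\|^2&=2a_n\langle w_n,Tv_n-z_n\rangle\\&\le2a_n\langle w_n,T(v_n-x^*)\rangle=2a_n\langle s_n,x^*-v_n\rangle.\end{aligned}\tag{8}$$

Step 3 gives $a_ns_n=\Gamma_n\bar s_n-\Gamma_{n-1}\bar s_{n-1}$. Apply the identity

$$2\langle s,x^*-v_n\rangle=\|s-v_n\|^2-\|s-x^*\|^2+\|x^*\|^2-\|v_n\|^2$$

with $s=\bar s_n$ and with $s=\bar s_{n-1}$. After dropping the term $-\Gamma_{n-1}\|\bar s_{n-1}-v_n\|^2$, we find that the right side of (8) is at most

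$$\Gamma_n\|\bar s_n-v_n\|^2-\Gamma_n\|\bar s_n-x^*\|^2+\Gamma_{n-1}\|\bar s_{n-1}-x^*\|^2+a_n(\|x^*\|^2-\|v_n\|^2).$$

Steps 1 and 3 give $\bar s_n-v_n=-\theta_nT^*(w_n-w_{n-1})$. Hence

$$\Gamma_n\|\bar s_n-v_n\|^2\le\frac{L^2a_n^2}{\Gamma_n}\|w_n-w_{n-1}\|^2\le\|w_n-w_{n-1}\|^2.$$

This term is absorbed by the left side of (8). Summing over the iterations, with $w_0=0$ and $\Gamma_0=0$, proves (6). □

**Lemma 6.** *Under Assumption A, let $x^*\in\Omega$ with $\|x^*\|\le D$, and put $\bar r_n=\Gamma_n^{-1}\sum_{k=1}^na_kr_k$. Then, for all $n\ge1$:*

*(a) $\|x_n\|\le\|x^*\|$, and*

$$\|Tx_n-y_n\|\le\frac{2L}{n}\sqrt{\|x^*\|^2-\|x_n\|^2}+\sqrt{N+1}\;\bar r_n.\tag{9}$$

*(b) $y_{n,i}\in C_i$, and the points $z_{n,i}$, $P_{C_i}z_{n,i}$ and $y_{n,i}$ have norm at most $4LD$.*

*(c) Iteration $n$ uses at most $m_n(N+1+144L^2D^2/r_n^2)$ evaluations of the cost operators.*

**Proof.** By Step 4, $x_n$ and $y_{n,i}$ are the averages of $v_k$ and $P_{C_i}z_{k,i}$, $k\le n$, with weights $a_k/\Gamma_n$. Let $\bar z_n$ be the same average of the $z_k$. Summing (7) gives $w_n=\Gamma_n(Tx_n-\bar z_n)$. By (6) and convexity of the squared norm,

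$$\Gamma_n\|Tx_n-\bar z_n\|^2+\|x_n\|^2\le\|x^*\|^2.$$

Lemma 3(b) gives $\|\bar z_n-y_n\|\le\sqrt{N+1}\,\bar r_n$. Since $\Gamma_n\ge n^2/(4L^2)$, part (a) follows.

By (6) and the initialization, $\|\bar s_{n-1}-x^*\|\le D$ and $\|w_{n-1}\|\le\sqrt{\Gamma_{n-1}}\,D$. Also $\theta_nL\sqrt{\Gamma_{n-1}}\le1$ and $\sqrt{\Gamma_{n-1}}/a_n\le L$. Consequently,

$$\|v_n-x^*\|\le D+\theta_n\|s_{n-1}\|\le2D,\qquad\|u_n-Tx^*\|\le2LD+LD=3LD.$$

By Lemma 3(a) and nonexpansiveness, both $z_{n,i}$ and $P_{C_i}z_{n,i}$ lie within $3LD$ of $T_ix^*$. This proves (b). Part (c) follows by adding the evaluation bounds of Lemma 3 over $i$. □

**Theorem 1.** *Suppose that Assumption A holds, $r_n\to0$ and $m_n\to\infty$. Then $x_n$ converges strongly to the minimum-norm element $x^*$ of $\Omega$, and $y_n\to Tx^*$. The estimate (9) holds for every $n$. If $nr_n\to0$, then $\|Tx_n-y_n\|=o(1/n)$.*

**Proof.** Apply Lemma 6 with $D=\|x^*\|$. Since $\bar r_n\to0$, (9) gives $Tx_n-y_n\to0$.

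Fix $i$ and $y\in C_i$. Apply Lemma 4 with $t=4LD+\|y\|$ and $\rho=2(t+r_n)/\sqrt{m_n}$, which tends to zero. Continuity of $A_i$ at the single point $y$ gives

$$\limsup_n\langle A_iy,P_{C_i}z_{n,i}-y\rangle\le0.$$

Since $\Gamma_n\to\infty$, the averages also satisfy $\limsup_n\langle A_iy,y_{n,i}-y\rangle\le0$.

Let $\bar x$ be the weak limit of a subsequence of the bounded sequence $\{x_n\}$. Along this subsequence, $y_{n,i}\rightharpoonup T_i\bar x$. Hence $T_i\bar x\in C_i$, and $\langle A_iy,T_i\bar x-y\rangle\le0$ for all $y\in C_i$. By Lemma 1, $\bar x\in\Omega$. Since $\|x_n\|\le\|x^*\|$, we have $\|\bar x\|\le\|x^*\|$, and so $\bar x=x^*$.

Thus $x_n\rightharpoonup x^*$, and

$$\|x_n-x^*\|^2\le2\|x^*\|^2-2\langle x_n,x^*\rangle\to0.$$

It follows that $y_n\to Tx^*$. If $nr_n\to0$, then $n\bar r_n=\frac2{n+1}\sum_{k\le n}kr_k\to0$, and the last assertion follows from (9). □

For the complexity bounds, fix the data of Definition 3 and $\delta,\varepsilon>0$. Put $B=b+\omega(5LD)$, so that $\|A_iy\|\le B$ whenever $\|y\|\le5LD$. Choose $\sigma\in(0,\min\{\varepsilon,LD\}]$ with $\omega(\sigma)\le\varepsilon/2$. Then choose $r>0$ and $m\ge400$ such that, with $\rho=20LD/\sqrt m$,

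$$r\le\min\Big\{\sigma,\frac{\delta}{2\sqrt{N+1}}\Big\},\qquad(r+\rho)B+11LD\,\omega(\rho)\le\frac{\sigma\varepsilon}2.\tag{10}$$

**Theorem 2.** *For all $\delta,\varepsilon>0$, the admissible problems with pseudomonotone cost operators are solvable in*

$$n=\lceil4LD/\delta\rceil$$

*sweeps. More precisely, Algorithm 1 with $r_k\equiv r$ and $m_k\equiv m$ from (10) returns the $(\delta,\varepsilon)$-solution $(x_n,y_n)$. It uses at most $nm(N+1+144L^2D^2/r^2)$ evaluations.*

**Proof.** The number of evaluations and the bound $\|Tx_n-y_n\|\le\delta$ follow from Lemma 6 and (10).

Let $y\in C_i$ with $\|y\|\le5LD$. Apply Lemma 4 with $t=9LD$, noting that $r\le LD$ and $\rho\le LD$. By (10), $\langle A_iy,P_{C_i}z_{k,i}-y\rangle\le\sigma\varepsilon/2$ for every $k$. Averaging gives

$$\langle A_iy,y_{n,i}-y\rangle\le\sigma\varepsilon/2\qquad\text{for all }y\in C_i\text{ with }\|y\|\le5LD.\tag{11}$$

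Suppose that the residual of $y_{n,i}$ exceeds $\varepsilon$, and take $y^\sigma$ from Lemma 2. Then $\|y^\sigma\|\le5LD$, and

$$\langle A_iy^\sigma,y_{n,i}-y^\sigma\rangle>\sigma\varepsilon-\sigma\omega(\sigma)\ge\sigma\varepsilon/2.$$

This contradicts (11). □

**Remark 3.** For a Hölder modulus, $r$ and $m$ can be chosen so that the number of evaluations is polynomial in $1/\delta$ and $1/\varepsilon$. The degree is high. For Lipschitz operators and $\delta=\varepsilon$, with the other data fixed, Theorem 2 gives $O(\varepsilon^{-9})$ evaluations. Only the number of sweeps is shown to be optimal.

**Remark 4.** In the proof of Lemma 4, quasimonotonicity suffices when $Aq\ne0$. When $Aq=0$, we have $y'=y$, and it suffices that $q\in\mathcal M(C,A)$. Thus Theorems 1 and 2 remain true, with $\Omega_M$ in place of $\Omega$, for quasimonotone operators whose zeros in $C_i$ are all Minty solutions. Theorem 4(c) below shows that this condition on the zeros cannot be dropped from Theorem 2.

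Without monotonicity we avoid averaging, and we obtain a quadratic bound.

**Theorem 3.** *For all $\delta,\varepsilon>0$, the class of all admissible problems is solvable in $n=\lceil4L^2D^2/\delta^2\rceil$ sweeps.*

**Proof.** Take $r,m$ from (10), and let $x^*\in\Omega_M$ with $\|x^*\|\le D$. Starting from $x_1=0$, compute

$$z_{k,i}=\operatorname{Cut}_{C_i,A_i}(T_ix_k;r,m),\qquad x_{k+1}=x_k-L^{-2}T^*(Tx_k-z_k).$$

Lemma 3(a) gives $\langle Tx_k-z_k,Tx_k-Tx^*\rangle\ge\|Tx_k-z_k\|^2$. Hence

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-L^{-2}\|Tx_k-z_k\|^2.$$

It follows that $\|z_k\|\le2LD$, and that each iteration uses at most $m(N+1+16L^2D^2/r^2)$ evaluations. Moreover, some $k\le n$ satisfies $\|Tx_k-z_k\|\le\delta/2$. Return this $x_k$ together with $y_i=P_{C_i}z_{k,i}$. Then $\|Tx_k-y\|\le\delta$.

Suppose that the residual of $y_i$ exceeds $\varepsilon$, and take $y^\sigma$ from Lemma 2. We have $\|z_{k,i}-y^\sigma\|\le r+\sigma\le2LD$. Lemma 3(c) gives $q\in C_i$ with $\|q-y_i\|\le r$, $\|q\|\le3LD$ and $\langle A_iq,q-y^\sigma\rangle\le\rho B$. Therefore

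$$\langle A_iy_i,y_i-y^\sigma\rangle\le\sigma\omega(r)+rB+\rho B\le\sigma\varepsilon,$$

which contradicts Lemma 2. □

## 5. Lower Bounds

In this section $N=1$, $C_0=C_1=H=H_1=\mathbb R^d$, and $T_1=U$ is an orthogonal matrix. Thus $\|T\|=\sqrt2$, and the residual of $y_i$ is $\|A_iy_i\|$.

For $0\le l\le J$, let $V_l=\{\xi\in\mathbb R^J:\xi_j=0\text{ for }j>l\}$. We call two maps $\Phi_0,\Phi_1:\mathbb R^J\to\mathbb R^J$ an *alternating chain* if

$$\Phi_0(V_l)\subset V_l\ \text{ for odd }l<J,\qquad\Phi_1(V_l)\subset V_l\ \text{ for even }l<J.$$

Given $\lambda>0$ and a linear isometry $Q:\mathbb R^J\to\mathbb R^d$, define

$$A_0x=\lambda Q\,\Phi_0(Q^*x/\lambda),\qquad A_1y=\lambda UQ\,\Phi_1(Q^*U^*y/\lambda).\tag{12}$$

These operators inherit from $\Phi_0$ and $\Phi_1$ their Lipschitz constants and each property in Definition 1.

**Lemma 7.** *Let $J=2n+2$, and let $\Phi_0,\Phi_1$ be an alternating chain. Consider a deterministic method using at most $n$ sweeps and $E$ evaluations in dimension $d=E+2J$. There exist $Q$ and $U$ such that its output on the problem (12) satisfies*

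$$(Q^*y_0)_J=(Q^*U^*y_1)_J=0.$$

**Proof.** We construct $U$, the columns $e_j$ of $Q$, and the vectors $e'_j=Ue_j$ while the method runs. Let $X\subset H$ and $Y\subset H_1$ be the spans of all queries, answers and chosen vectors so far in the two spaces. Every vector that we choose is a unit vector orthogonal to the current $X$ or $Y$, as appropriate. Each query is added to its span before we respond to it.

After $k$ products with $U$ or $U^*$, put $l=k+1$. We maintain the following state.

- $U$ is defined as an isometry from a subspace of $X$ onto a subspace of $Y$.
- For $j<l$, both $e_j$ and $e'_j$ have been chosen, and $Ue_j=e'_j$.
- Exactly one further vector has been chosen, which we call *pending*. It is $e_l$ if $l$ is odd and $e'_l$ if $l$ is even. It is orthogonal to the current domain, respectively range, of $U$.

Initially we choose only $e_1$. In every such state, an odd number of the $e_j$ and an even number of the $e'_j$ have been chosen. Both numbers are at most $2n+1<J$.

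*Evaluations.* Suppose that $A_0$ is queried at $x$, and that $e_1,\dots,e_{l_0}$ have been chosen. All later $e_j$ will be orthogonal to $x$, so $Q^*x\in V_{l_0}$. Since $l_0$ is odd, $\Phi_0(Q^*x/\lambda)\in V_{l_0}$. The answer (12) is therefore determined by the vectors already chosen, and we return it. Queries to $A_1$ are handled in the same way with the $e'_j$.

*Products.* First choose the missing partner of the pending vector, and extend $U$ by $Ue_l=e'_l$. This preserves the isometry property. Next, suppose that the query is $Ux$. If $x$ has a nonzero component orthogonal to the domain of $U$, map the normalization of this component to a newly chosen vector. Then return $Ux$. A query $U^*y$ is treated symmetrically. Finally, choose the next pending vector, which is $e'_{l+1}$ if $l$ is odd and $e_{l+1}$ if $l$ is even. This restores the state.

When the method stops, add $y_0$ to $X$ and $y_1$ to $Y$. Choose all missing $e_j$ and $e'_j$, set $Ue_j=e'_j$, and extend $U$ to an orthogonal matrix. The dimensions of $X$ and $Y$ never exceed $E+2n+J+1<d$, so all the choices are possible.

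All answers agree with the final problem. Both $e_J$ and $e'_J$ were chosen after the method stopped, so $e_J\perp y_0$ and $e'_J\perp y_1$. □

**Theorem 4.** *Let $N=1$, $L=\sqrt2$, $b=D$, $\omega(t)=t$ and $K=D/\delta$. Suppose that a class of admissible problems is solvable in $n$ sweeps to accuracy $(\delta,\varepsilon)$.*

*(a) If the class contains all admissible problems with monotone affine cost operators and $\varepsilon\le\delta$, then $n\ge K/12-1$.*

*(b) If the class contains all admissible problems and $\varepsilon\le\delta$, then $n\ge K^2/50-1$.*

*(c) If the class contains all admissible problems with quasimonotone cost operators and $\varepsilon\le2^{-K^2}D$, then $n\ge K^2/64-1$.*

**Proof.** Put $J=2n+2$ and $\lambda=D/\sqrt J$. In each case we construct an alternating chain of $1$-Lipschitz maps such that, with $\mathbf 1=(1,\dots,1)$,

$$\Phi_i(\mathbf 1)=0,\qquad\langle\Phi_i(\xi),\xi-\mathbf 1\rangle\ge0\quad\forall\xi\in\mathbb R^J.\tag{13}$$

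Then $\lambda Q\mathbf 1\in\Omega_M$ has norm $D$, and $\|A_i0\|\le D$. So (12) is admissible.

Take $Q$ and $U$ from Lemma 7, and put $\xi=Q^*y_0/\lambda$ and $\xi'=Q^*U^*y_1/\lambda$. The output is a $(\delta,\varepsilon)$-solution, so $\|y_0-U^*y_1\|\le\|y_0-x\|+\|Ux-y_1\|\le\sqrt2\,\delta$. Hence

$$\xi_J=\xi'_J=0,\qquad\|\xi-\xi'\|\le\delta':=\frac{\sqrt{2J}}K,\qquad\|\Phi_0(\xi)\|,\ \|\Phi_1(\xi')\|\le\varepsilon':=\frac{\varepsilon\sqrt J}D.\tag{14}$$

Let $I_0$ and $I_1$ be the sets of odd and even indices in $\{1,\dots,J\}$, respectively. We use the convention that the zeroth coordinate of every vector equals $1$.

**(a)** Let $\Phi_i$ be the gradient of $\zeta\mapsto\frac14\sum_{j\in I_i}(\zeta_j-\zeta_{j-1})^2$. The pairs $\{j-1,j\}$ with $j\in I_i$ are disjoint. So these maps are monotone, affine and $1$-Lipschitz. They form an alternating chain and satisfy (13).

For $j\in I_i$, we have $\Phi_i(\zeta)_j=\frac12(\zeta_j-\zeta_{j-1})$. Use $\Phi_0(\xi)$ for the odd differences and $\Phi_1(\xi')$ for the even ones. By (14) and the Cauchy–Schwarz inequality,

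$$1=\sum_{j=1}^J(\xi_{j-1}-\xi_j)\le\sqrt J\,(4\varepsilon'+\delta')\le\frac{6J}K.$$

Thus $J\ge K/6$.

**(b)** Put $\psi_j(\zeta)=\min\{(\zeta_{j-1})_+,(1-\zeta_j)_+\}$. Let $\Phi_i(\zeta)_j=-\psi_j(\zeta)$ for $j\in I_i$, and let the other components be zero.

Disjointness of the pairs again makes $\Phi_i$ $1$-Lipschitz. Since $\psi_j(\zeta)=0$ when $\zeta_{j-1}=0$, the maps form an alternating chain. Since $\psi_j(\mathbf 1)=0$ and $\psi_j(\zeta)(1-\zeta_j)\ge0$, they satisfy (13).

Let $j\ge1$ be the first index with $\xi_j\le1/2$; it exists because $\xi_J=0$. Then $\psi_j(\xi)\ge1/2$ and $\psi_j(\xi')\ge1/2-\delta'$. Whichever parity $j$ has, (14) gives

$$\frac12\le\varepsilon'+\delta'\le\frac{5\sqrt J}{2K}.$$

Thus $J\ge K^2/25$.

**(c)** Consider the convex function

$$\varphi(\zeta)=\max\Big\{0,\ \max_{1\le j\le J}4^{-j}(1-\zeta_j)\Big\},$$

and put $F=I-\operatorname{prox}_\varphi$. The map $F$ is monotone and $1$-Lipschitz [21]. Also $F(\mathbf 1)=0$, because $\mathbf 1$ minimizes $\varphi$.

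Write $\pi=\operatorname{prox}_\varphi\zeta$. Since $F(\zeta)\in\partial\varphi(\pi)$, we have

$$F(\zeta)_j=-\mu_j4^{-j},\qquad\mu_j\ge0,\qquad\sum_j\mu_j\le1.\tag{15}$$

Here $\mu_j=0$ unless the $j$th affine piece attains $\varphi(\pi)$, and $\sum_j\mu_j=1$ if $\varphi(\pi)>0$. In particular, $\|F(\zeta)\|\le1/4$ and $\zeta_j\le\pi_j\le\zeta_j+1/4$.

If $\zeta_k<1/2$, then $\varphi(\pi)>4^{-k-1}$. If moreover $j>k$ and $\zeta_j=0$, then the $j$th piece is at most $4^{-j}\le4^{-k-1}$ at $\pi$. This gives two facts:

$$\zeta_k<\tfrac12,\quad j>k,\quad\zeta_j=0\quad\Longrightarrow\quad F(\zeta)_j=0;\tag{16}$$

$$\zeta_J=0\quad\Longrightarrow\quad\|F(\zeta)\|\ge4^{-J}/\sqrt J.\tag{17}$$

Now define

$$Z_j=\{\zeta:\ \zeta_j\le0,\ \zeta_k\ge\tfrac12\text{ for }1\le k<j\},$$

$$\chi_i(\zeta)=\min\Big\{1,\ \operatorname{dist}\Big(\zeta,\bigcup_{j\in I_{1-i}}Z_j\Big)\Big\},\qquad\Phi_i=\tfrac12\chi_iF.$$

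Each $\Phi_i$ is a nonnegative multiple of $F$. It is therefore quasimonotone and satisfies (13). Its Lipschitz constant is at most $\frac12(1+\frac14)<1$.

To check the chain property, let $\zeta\in V_l$ with $l<J$. If $\zeta_k<1/2$ for some $k\le l$, then $F(\zeta)\in V_l$ by (16). Otherwise $\zeta\in Z_{l+1}$. In that case $\Phi_0(\zeta)=0$ if $l$ is odd, and $\Phi_1(\zeta)=0$ if $l$ is even. So the maps form an alternating chain.

For $j<j'$, the sets $Z_j$ and $Z_{j'}$ are at distance at least $1/2$, as their $j$th coordinates show. Hence

$$\chi_0(\xi)+\chi_1(\xi')\ge\tfrac12-\delta'.$$

Suppose that $J\le K^2/32$. Then $\delta'\le1/4$, so one of $\chi_0(\xi)$ and $\chi_1(\xi')$ is at least $1/8$. By (14) and (17), $\varepsilon'\ge4^{-J}/(16\sqrt J)$. Therefore

$$\varepsilon\ge\frac{4^{-J}D}{16J}\ge2^{-6J}D>2^{-K^2}D,$$

contrary to the hypothesis. Thus $J>K^2/32$. □

Procedure 1 uses the direction of $Ay$ even where $\|Ay\|$ is extremely small. The same construction shows that a bound independent of $\varepsilon$, as in Theorem 2, cannot tolerate absolute errors in these values.

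**Corollary 1.** *Fix any $\eta>0$, and suppose that evaluations of the cost operators may carry adversarial errors of norm at most $\eta$. With the data of Theorem 4 and $\varepsilon\le2^{-K^2}D$, the admissible problems with pseudomonotone cost operators then require at least $K^2/64-1$ sweeps.*

**Proof.** In part (c), let the true problem be defined by $\widetilde\Phi_i=\frac12(\chi_i+\tau)F$, where $0<\tau\le\min\{1/2,\eta/\lambda\}$. These maps are pseudomonotone and $1$-Lipschitz, and they satisfy (13).

The resulting cost operators differ from those of part (c) by at most $\eta$. The oracle may therefore return the values from part (c). Since $\|\widetilde\Phi_i(\zeta)\|\ge\|\Phi_i(\zeta)\|$ for all $\zeta$, a successful output still satisfies (14), and the same argument applies. □

**Remark 5.** The dependence on large $L$ in Theorems 2 and 3 is also optimal. Take $N=2$, $A_0=0$, $T_1=\ell I$ and $T_2=\ell U$, where $1+2\ell^2=L^2$. Place the two operators (12), built with $\ell D$ in place of $D$, in the two output spaces. Every $(\delta,\varepsilon)$-solution satisfies $\|y_1-U^*y_2\|\le\sqrt2\,\delta$. So Theorem 4 holds for these problems with $D$ replaced by $\ell D$ in $b$, in $K$ and in the condition on $\varepsilon$.

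## 6. Applications

### 6.1. Generalized Split Variational Inequality Problem

Let $S_i:H_{i-1}\to H_i$, $i=1,\dots,N$, be bounded linear operators. The generalized split problem of [1, Section 5.1] is problem (2) with $T_i=S_i\cdots S_1$. A sweep needs only one application of each $S_i$ and each $S_i^*$, because

$$T_iv=S_i(T_{i-1}v),\qquad T^*w=w_0+S_1^*\big(w_1+S_2^*(w_2+\cdots+S_N^*w_N)\big).$$

Theorems 1 and 2 give the following result.

**Corollary 2.** *Under the hypotheses of Theorem 1, Algorithm 1 converges strongly to the minimum-norm solution of the generalized split problem. If the problem is admissible and its cost operators are pseudomonotone, the parameters (10) give a $(\delta,\varepsilon)$-solution after $\lceil4LD/\delta\rceil$ applications of each $S_i$ and each $S_i^*$.*

### 6.2. Split Pseudoconvex Minimization with Multiple Output Sets

Let $f_i:H_i\to\mathbb R$ be continuously Fréchet differentiable and pseudoconvex. This means that $\langle\nabla f_i(y),y'-y\rangle\ge0$ implies $f_i(y')\ge f_i(y)$. Then $\nabla f_i$ is pseudomonotone [22], and $VI(C_i,\nabla f_i)=\arg\min_{C_i}f_i$. We obtain an accelerated counterpart of [1, Theorem 3] that does not require convexity.

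**Corollary 3.** *Suppose that some $x$ satisfies $T_ix\in\arg\min_{C_i}f_i$ for all $i$. Algorithm 1, with $A_i=\nabla f_i$, $L\ge\|T\|$, $nr_n\to0$ and $m_n\to\infty$, converges strongly to the point of minimum norm with this property. Moreover, $\|Tx_n-y_n\|=o(1/n)$.*

## 7. Conclusions

We determined the order of the number of sweeps that deterministic methods need for the SVIPMOS in arbitrary dimension. For uniformly continuous pseudomonotone cost operators with exact evaluations, order $1/\delta$ suffices for every $\varepsilon>0$ and is optimal. If only a common Minty solution is assumed, order $1/\delta^2$ is sufficient, and it is necessary when $\varepsilon\le\delta$. The quadratic order is also necessary for quasimonotone operators when $\varepsilon$ is exponentially small.

Three questions remain open. We do not know the least number of evaluations compatible with $O(1/\delta)$ sweeps. We do not know the sweep complexity of quasimonotone problems when $\varepsilon$ is a fixed power of $\delta$. Our lower bounds also do not cover randomized methods.
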